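# Measurement Lower Bounds for Stable Deep Networks in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained neural networks often solve sparse recovery problems faster than classical algorithms. Whether they can also succeed with fewer measurements is much less understood. For a binary $k$-sparse vector of length $n$ at high signal-to-noise ratio, the known robust algorithms need about $2k\log(n/k)$ Gaussian measurements, although far fewer determine the vector. We prove that training cannot lower this threshold for stable networks when $k=n^{o(1)}$. The lower bound is unconditional. It allows polynomial depth, subexponential size, learned activations, and weights that depend arbitrarily on the sensing matrix. Below the threshold, every such network is asymptotically no better than the zero estimator. Above it, one thresholding layer succeeds. The main tool transfers low-degree lower bounds to deep networks, with a degree that is polynomial in the stability constant rather than exponential in the depth.

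## 1 Introduction

Unrolling an iterative algorithm and training its weights is a standard way to build a decoder for compressed sensing (Gregor & LeCun, 2010). Such decoders provably converge quickly (Chen et al., 2018). In some experiments they also outperform approximate message passing (AMP), notably when additional parameters are learned (Borgerding et al., 2017; Karan et al., 2024). Xin et al. (2016) asked whether learned weights can enlarge the range of recoverable sparsity levels, and showed that they can for certain correlated dictionaries.

For Gaussian matrices this question meets a well-known open problem. The LASSO needs about $2k\log n$ measurements (Wainwright, 2009). For binary signals, exhaustive search needs an arbitrarily small fraction of this number when the noise is small (Reeves et al., 2019). The intermediate regime is conjectured to be computationally hard (Gamarnik & Zadik, 2017).

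The existing evidence does not cover trained deep networks, for two reasons. First, the weights can encode unlimited preprocessing of the sensing matrix. Second, replacing each activation by a polynomial gives a degree that is exponential in the depth. By that route, lower bounds against polynomials reach only logarithmic depth. We remove both obstacles for networks that amplify internal perturbations by at most a small polynomial factor.

### 1.1 Our Contributions

- We show that a network with stability constant $B$ and size $e^B$ is close to a polynomial of degree $B^{O(1)}$, whatever its depth. The same polynomial works under every input distribution that is dominated by the Gaussian at that degree (Theorem 1).
- For $k\le n^\theta$ with $\theta<1/2$, we give an explicit number of measurements below which all networks with stability constant $k^{1/200}$ and size $\exp(k^{1/200})$ fail (Theorem 2).
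- For $k=n^{o(1)}$, a single stable thresholding layer matches this bound, including its leading constant (Corollary 1).
- A 1-Lipschitz decoder exists far below the threshold (Proposition 3). The obstruction therefore comes from computing the decoder with stable layers.

### 1.2 Related Work

The closest result is that of Bandeira et al. (2022). They determine when polynomials of degree $o(k)$ in the matrix and the observations can detect a sparse signal. The curve in Theorem 2 is their detection threshold. Our Lemma 3 follows their conditioning strategy, and that of Reeves et al. (2019), while allowing arbitrary dependence on the matrix.

In proportional regimes, AMP is optimal among general first-order methods with a fixed number of iterations (Celentano et al., 2020). Fu et al. (2026) compare AMP with polynomials of sublinear degree in the spiked Wigner model. Low-degree lower bounds do not imply hardness for all algorithms (Holmgren & Wein, 2021), so their transfer to networks requires a proof.

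Polynomial approximation gives lower bounds for constant-depth networks (Ren et al., 2026). Bounded independence fools constant-depth Boolean circuits (Braverman, 2010). The degrees in these arguments grow at least exponentially with the depth. We instead approximate each layer directly and then check consistency between consecutive layers. This is related in spirit to the simulation of AMP through local statistics by Ivkov & Schramm (2024). Lemma 1 adapts a conformal mapping argument used for heat smoothing by Mendel & Naor (2014) and Eskenazis & Ivanisvili (2020).

We write $\|\cdot\|$ for the Euclidean and spectral norms. The norm $\|v\|_{(S)}$ is the largest Euclidean norm of at most $S$ coordinates of $v$. The standard Gaussian measure on $\mathbb R^m$ is $\gamma$, and $\|f\|_{L^p}=(\int\|f\|^p d\gamma)^{1/p}$. The columns of $A$ are $a_j$, and $A_I$ consists of the columns indexed by $I$. The letter $C$ denotes absolute constants.

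## 2 Preliminaries

### 2.1 Network architecture

Let $x$ be uniform among the vectors in $\{0,1\}^n$ with $k$ ones. We observe
$$
y=\frac{\lambda}{\sqrt k}Ax+\sqrt{1-\lambda^2}\,e\in\mathbb R^m. \tag{1}
$$
The entries of $A$ and $e$ are independent standard Gaussians, independent of $x$. The parameter $\lambda\in(0,1]$ is fixed, and $\lambda=1$ is the noiseless case.

A depth-$L$ network has preactivations
$$
z^1=V^1y+b^1+\xi^1,\qquad z^l=W^l\rho^{l-1}(z^{l-1})+V^ly+b^l+\xi^l\quad(2\le l\le L). \tag{2}
$$
The map $\rho^l$ applies an arbitrary 1-Lipschitz function to each coordinate, and different neurons may use different functions. The vectors $\xi=(\xi^1,\dots,\xi^L)$ are internal perturbations, used only to define stability. We write $z^l(y,\xi)$ and $z^l(y)=z^l(y,0)$. The estimator is $F(y)=z^L(y)\in\mathbb R^n$.

This architecture includes feed-forward ReLU networks and the learned iterative shrinkage and thresholding algorithm (ISTA). The network has *size at most $N$* if it has at most $N$ inputs and neurons in total, and all entries of $W^l,V^l$ have magnitude at most $N$. All parameters and activations may depend on $A$.

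### 2.2 Stability

**Definition 1 (Stable network).** For $B\ge1$, call $(y,\xi)$ *admissible* if $\|y\|\le(1+1/B)\sqrt m$ and $\max_l\|\xi^l\|_{(m)}\le\sqrt m/B$. A network is *$B$-stable* if, for all admissible arguments and all $l$,
$$
\|z^l(y,\xi)-z^l(y',\xi')\|_{(m)}\le B\max\Big\{\|y-y'\|,\ \max_j\|\xi^j-\xi'^j\|_{(m)}\Big\}, \tag{3}
$$
and $\|F(y)\|\le B\sqrt m$.

A $B$-stable network is also $B'$-stable for every $B'\ge B$. Norms of the form $\|\cdot\|_{(S)}$ are the usual ones in restricted isometry arguments. Condition (3) follows from familiar bounds on the weights.

**Proposition 1 (Sufficient conditions for stability).**

(a) *Suppose that each $\rho^l(z^l)$ has at most $S$ nonzero entries on admissible arguments. Let $\beta_l$ bound the norms of the submatrices of $W^l$ with at most $2S$ rows and columns. Let $\beta$ bound the norms of the submatrices of every $V^l$ with at most $2S$ rows. Let $\Gamma\ge1$ bound all products of consecutive $\beta_l$. Then (3) holds provided that*
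$$
B\ge L\Gamma(1+\beta)\sqrt{\max\{2S/m,\ m/(2S)\}}.
$$

(b) *Let $k\le m\le n$ and $\Phi=\lambda A/\sqrt k$. Take the ISTA weights $V^l=\Phi^T/\|\Phi\|^2$ and $W^l=I-V^l\Phi$, with arbitrary activations. With probability $1-o(1)$, condition (3) holds with $B=O(L^2\sqrt{\log n})$.*

In part (a), one may always take $S$ to be the width and use ordinary spectral norms. In both parts, depth enters only polynomially when the layers are nonexpansive.

Some restriction of this kind is necessary. If $\lambda=1$, the first measurement almost surely determines $x$. An unstable network can amplify it through $O(k\log n)$ layers and then use its activations as lookup tables.

### 2.3 Low-degree domination

**Definition 2.** A measure $\nu$ on $\mathbb R^m$ of mass at most one is *$D$-dominated* if $\int p\,d\nu\le2\|p\|_{L^2}$ for every real polynomial $p$ of degree at most $D$.

Such a measure may be singular with respect to $\gamma$. Nevertheless, Markov's inequality gives
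$$
\nu(\|p\|>t)\le 2\|p\|_{L^4}^2/t^2 \tag{4}
$$
for every scalar or vector polynomial $p$ of degree at most $D/2$.

## 3 Approximation Bounds: General Inputs

In this section we approximate a stable network by a polynomial under all dominated measures at once. All proofs are given in the supplementary material.

We begin with Gaussian smoothings of bounded functions. For $Z\sim\gamma$, let
$$
H_sg(y)=\mathbb E\,g(y+\sqrt s Z),\qquad \mathcal A_s=\{H_sg:\ g:\mathbb R^m\to[-1,1]\text{ measurable}\}.
$$

**Lemma 1 (Products of smoothed functions).** *Let $0<s\le1$, let $f$ be a product of at most $J$ functions in $\mathcal A_s$, and put $\kappa=(s/(6J))^4$. For every $d$, some polynomial $p$ of degree at most $d$ satisfies*
$$
\|f-p\|_{L^8}\le\kappa^{-1}e^{-\kappa d}.
$$

Under a singular measure, $p$ need not be close to $f$. The next lemma shows that the approximants still satisfy the polynomial relations that hold among the original functions.

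**Lemma 2 (Transfer of polynomial relations).** *Let $0<s,\delta\le1$, $J\ge2$, $K\ge1$, and $f=(f_1,\dots,f_N)\in\mathcal A_s^N$. Let $R$ be a polynomial of degree at most $J$ whose coefficients have absolute sum at most $K$. Suppose that $\|R(f)\|_{L^4}\le\delta$. Then there are polynomials $p=(p_1,\dots,p_N)$ of degree at most*
$$
d=\Big\lceil C(J/s)^4\Big(J\log\frac{2N}{s\delta}+\log K\Big)\Big\rceil
$$
*such that $\|p_i-f_i\|_{L^8}\le\delta/N^2$, and every $4d$-dominated measure satisfies*
$$
\nu(|R(p)|>1)\le72\delta^2 .
$$

We apply the lemma to the smoothed preactivations, with a relation stating that consecutive layers nearly satisfy (2). Under $\nu$, the approximants then form a slightly perturbed run of the network. Stability forces this run to be close to the true one. Each relation involves only two layers, so degrees do not multiply across the depth.

**Theorem 1 (Polynomial approximation of stable networks).** *Let $B$ be a sufficiently large integer and $m\ge B^{14}$. Let $F$ be a $B$-stable network of size at most $e^B$. There is a polynomial map $P$ of degree at most $B^{190}/4$, with $\|P\|_{L^4}\le2B\sqrt m$, such that*
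$$
\nu\big(\|F-P\|_{(m)}>\sqrt m/B\big)\le1/B
$$
*for every $B^{190}$-dominated measure $\nu$.*

## 4 Recovery Error Bounds: Sparse Signals

We now return to model (1). Define
$$
\psi(\theta)=\begin{cases}2(1-\sqrt\theta)^2,&0<\theta\le1/4,\\ 1-2\theta,&1/4<\theta<1/2.\end{cases}
$$

**Assumption 1.** The constants $\theta\in(0,1/2)$ and $\eta\in(0,1)$ are fixed, $n\to\infty$, and
$$
(\log n)^{200}\le k\le n^\theta,\qquad k\le m\le(1-\eta)\,\psi(\theta)\,\lambda^{-2}k\log n.
$$

**Lemma 3 (Domination for a fixed matrix).** *Under Assumption 1, let $D=\lfloor(1-2\theta)\eta k/4\rfloor$. There is an event $\mathcal G$, depending on $(A,x,y)$, for which the following hold with probability $1-o(1)$ over $A$.*

1. *$\Pr(\mathcal G^c\mid A)=o(1)$.*
2. *The measure $\nu_A=\Pr(\mathcal G,\ y\in\cdot\mid A)$ is $D$-dominated.*
3. *Every polynomial map $P:\mathbb R^m\to\mathbb R^n$ of degree at most $D/2$ satisfies $\mathbb E[\mathbf 1_{\mathcal G}\langle P(y),x\rangle^2\mid A]\le\|P\|_{L^4}^2$.*

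Combining this lemma with Theorem 1 gives our main result.

**Theorem 2 (Recovery error bound for stable networks).** *Under Assumption 1, there is a sequence $\varepsilon_n\to0$ such that the following holds with probability at least $1-\varepsilon_n$ over $A$. Every $k^{1/200}$-stable network of size at most $\exp(k^{1/200})$ satisfies*
$$
\Pr\big(\|F(y)-x\|^2\le(1-\varepsilon_n)k\ \big|\ A\big)\le\varepsilon_n .
$$

The zero estimator has squared error $k$. The theorem holds simultaneously for all networks in the class, so it applies to every training method and every number of training examples.

The recovery guarantee in the next proposition is known (see Bandeira et al., 2022). We verify that the decoder is stable.

**Proposition 2 (One layer above the threshold).** *Fix $\eta>0$. Let $k\to\infty$, $k=o(n)$, and $2(1+\eta)\lambda^{-2}k\log(n/k)\le m\le n$. With probability $1-o(1)$ over $(A,x,e)$, a network built from $A$ with one hidden layer is $O(\sqrt{\log n})$-stable, has size at most $3n$, and satisfies $\|F(y)-x\|^2=o(k)$.*

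Since $\psi(\theta)\to2$ as $\theta\to0$, the two bounds meet.

**Corollary 1 (Sharp threshold).** *Let $(\log n)^{201}\le k=n^{o(1)}$ and $m_*=2\lambda^{-2}k\log(n/k)$, and fix $\eta\in(0,1)$. If $k\le m\le(1-\eta)m_*$, every network in the class of Theorem 2 has squared error at least $(1-o(1))k$ with high probability. If $(1+\eta)m_*\le m\le n$, a member of that class with one hidden layer has squared error $o(k)$ with high probability.*

Stability of the input–output map alone cannot explain this threshold.

**Proposition 3 (Lipschitz decoding below the threshold).** *Let $\lambda=1$ and $m\ge c_0k\log n$ for any fixed $c_0>0$. With probability $1-o(1)$, some 1-Lipschitz map $F$ with $\|F\|\le\sqrt k$ recovers every signal exactly.*

## 5 Conclusion

For $k=n^{o(1)}$, stable networks of polynomial depth and subexponential size have the same measurement threshold as a single thresholding layer. For $k=n^\theta$, our lower and upper bounds differ by the factor $\psi(\theta)/(2-2\theta)$, and closing this gap remains open. The exponent $1/200$ has not been optimized. The results make no claim about unstable algorithms.

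## References

- A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS, 2022.
- J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.
- M. Borgerding, P. Schniter, S. Rangan. AMP-inspired deep networks for sparse linear inverse problems. IEEE Trans. Signal Processing, 2017.
- M. Braverman. Polylogarithmic independence fools AC⁰ circuits. J. ACM, 2010.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
- X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. NeurIPS, 2018.
- A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields, 2020.
- D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
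- D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952, 2017.
- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.
- J. Holmgren, A. Wein. Counterexamples to the low-degree conjecture. ITCS, 2021.
- M. Ivkov, T. Schramm. Semidefinite programs simulate approximate message passing robustly. STOC, 2024.
- A. Karan, K. Shah, S. Chen, Y. Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. arXiv:2409.12947, 2024.
- M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS, 2014.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.
- Y. Ren, Z. Wang, J. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
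- L. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Information Theory, 2009.
- B. Xin, Y. Wang, W. Gao, D. Wipf, B. Wang. Maximal sparsity with deep networks? NeurIPS, 2016.

## A Supplementary Material

Let $T_rg(y)=\mathbb E\,g(ry+\sqrt{1-r^2}Z)$ for $r\in[-1,1]$. If $g=\sum_jg_j$ is the Hermite decomposition by degree, then $T_rg=\sum_jr^jg_j$. This formula also defines $T_r$ as an $L^2$ contraction for complex $|r|\le1$.

For a $K$-Lipschitz scalar function $g$, $p\ge2$ and $0\le a\le\pi/2$,
$$
\|g-T_{\cos a}g\|_{L^p}\le Ka\sqrt p,\qquad \|g-\mathbb E_\gamma g\|_{L^p}\le2K\sqrt p. \tag{5}
$$
This is the Maurey–Pisier argument (Pisier, 1986). Integrate $\nabla g$ along the arc $y\cos u+Z\sin u$, whose position and velocity are independent standard Gaussians. The second bound follows from the case $a=\pi/2$.

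### A.1 Transfer of polynomial relations

**Proof of Lemma 1.** Let $f=\prod_{i=1}^jH_sg^{(i)}$ with $j\le J$. For independent $Z_i\sim\gamma$, the average $\bar Z\sim N(0,I/j)$ is independent of the deviations $Z_i-\bar Z$. Therefore
$$
f=H_{s/j}h,\qquad h(y)=\mathbb E\prod_{i=1}^jg^{(i)}\big(y+\sqrt s(Z_i-\bar Z)\big),\qquad |h|\le1.
$$
It follows that $f=T_rg$, where $g=h(\cdot/r)$ and $r=(1+s/j)^{-1/2}$. Moreover,
$$
\frac{1-r}{1+r}=\frac{s/j}{(1+\sqrt{1+s/j})^2}\ge\frac{s}{6J}.
$$

Consider $w\mapsto T_{\tanh w}g$ on the strip $|\operatorname{Im}w|\le\pi/4$, where $|\tanh w|\le1$. This map is continuous into $L^2$, is analytic in the interior, and has $L^2$ norm at most one. For real $w$, its $L^\infty$ norm is at most one. Complex interpolation between $L^\infty$ and $L^2$ with parameter $\vartheta$ gives $L^{2/\vartheta}$ (Bergh & Löfström, 1976, Theorem 5.1.1). Hence
$$
\|T_{\tanh w}g\|_{L^8}\le1\qquad\text{for }|\operatorname{Im}w|\le\pi/16 .
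$$

For $|\zeta|<1$, put $r(\zeta)=\tanh(\tfrac14\operatorname{artanh}\zeta)$. Since $|\operatorname{Im}\operatorname{artanh}\zeta|<\pi/4$, the function
$$
T_{r(\zeta)}g=\sum_{i\ge0}c_i\zeta^i
$$
has $L^8$ norm at most one. Cauchy's formula gives $\|c_i\|_{L^8}\le1$. The series $r(\zeta)$ has real coefficients and vanishes at zero. Thus $c_i$ is a real combination of $g_0,\dots,g_i$, and so has degree at most $i$.

We recover $f$ at $\zeta_0=\tanh(4\operatorname{artanh}r)$, and
$$
1-\zeta_0\ge\Big(\frac{1-r}{1+r}\Big)^4\ge\kappa.
$$
The polynomial $\sum_{i\le d}c_i\zeta_0^i$ has error at most $\zeta_0^{d+1}/(1-\zeta_0)\le\kappa^{-1}e^{-\kappa d}$. ∎

**Proof of Lemma 2.** Set
$$
U=\frac{\sqrt N}{\delta},\qquad \epsilon_1=\frac1{2KJU^J},\qquad \epsilon_0=\frac{\delta\epsilon_1}{(2N)^J}.
$$
For every multi-index with $1\le|\alpha|\le J$, Lemma 1 provides a polynomial $p_\alpha$ of degree at most $d$ with $\|p_\alpha-f^\alpha\|_{L^8}\le\epsilon_0$. Put $p_0=1$ and $p_i=p_{e_i}$, and note that $\epsilon_0\le\delta/N^2$.

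By Hölder's inequality, for $|\alpha|<J$,
$$
\|p_i\|_{L^8}\le2,\qquad \|p_{\alpha+e_i}-p_ip_\alpha\|_{L^4}\le4\epsilon_0 .
$$
Write $R(v)=\sum_\alpha r_\alpha v^\alpha$ and $\widetilde R=\sum_\alpha r_\alpha p_\alpha$. Then $\|\widetilde R\|_{L^4}\le\delta+K\epsilon_0\le2\delta$.

There are at most $(2N)^J$ pairs $(\alpha,i)$. By (4), outside a set of $\nu$-measure $(8+32+32)\delta^2$,
$$
\max_i|p_i|\le U,\qquad \max_{\alpha,i}|p_{\alpha+e_i}-p_ip_\alpha|\le\epsilon_1,\qquad |\widetilde R|\le\tfrac12 .
$$
At such points, induction on $|\alpha|$ gives $|\prod_ip_i^{\alpha_i}-p_\alpha|\le|\alpha|U^{|\alpha|}\epsilon_1$. Consequently,
$$
|R(p)|\le|\widetilde R|+KJU^J\epsilon_1\le1. \qquad ∎
$$

### A.2 Approximation bounds

Throughout this section, $B$ is sufficiently large and
$$
a=B^{-7},\qquad \tau=B^{-4},\qquad t=B^{-3},\qquad M=B^{14},\qquad J_0=B^{24}.
$$
Let $\chi$ be an $N(0,B^{-16})$ variable clipped to $[-a,a]$. For an activation $\rho$, define $\rho^*(u)=\mathbb E\rho(u+\chi)$. By the intermediate value theorem,
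$$
\rho^*(u)=\rho(u+\zeta)\quad\text{for some }\zeta=\zeta(u)\in[-a,a]. \tag{6}
$$

**Lemma 4 (Approximation of one activation).** *For every 1-Lipschitz $\rho$ and $c\in\mathbb R$, there is a polynomial $q$ of degree at most $J_0$ such that*
$$
|q(u)-\rho^*(u)|\le
\begin{cases}e^{-B^2/3},&|u-c|\le M,\\ 3M\,(2|u-c|/M)^{J_0},&|u-c|>M.\end{cases}
$$

**Proof.** We may assume that $c=0$ and $\rho(0)=0$. Let $\sigma=B^{-8}$, and let $\rho_\sigma$ be the convolution of $\rho$ with $N(0,\sigma^2)$. On the real line, $|\rho_\sigma-\rho^*|\le e^{-B^2/2}$. The function $\rho_\sigma$ is entire, and
$$
|\rho_\sigma(u+iv)|\le e^{v^2/(2\sigma^2)}(|u|+\sigma).
$$

We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by $K$ inside the ellipse with semi-axes $M\cosh h$ and $M\sinh h$, then it has a degree-$J_0$ approximant on $[-M,M]$ with error at most $2Ke^{-hJ_0}/(e^h-1)$.

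Take $h=\sigma/(2M)$ and $K=5M$. The error is at most $20M^2B^8e^{-B^2/2}$, which proves the first case. In particular, $|q|\le2M$ on $[-M,M]$. The extremal property of Chebyshev polynomials then gives $|q(u)|\le2M(2|u|/M)^{J_0}$ outside this interval. There we also have $|\rho^*(u)|\le2|u|$, which proves the second case. ∎

**Proof of Theorem 1.** Subtract $z^l(0)$ from each preactivation and shift the activations accordingly. This leaves (3) and the weights unchanged. We may thus assume that the biases vanish and all activations fix zero, with $F=F(0)+z^L$. We set $W^1=0$. Lipschitz constants of layer vectors refer to $\|\cdot\|_{(m)}$, and $j$ indexes the neurons of all layers.

*Step 1: Smoothing the layers.* Let $\Pi$ be the projection onto the ball of radius $(1+1/B)\sqrt m$. Define
$$
f^0=H_{a^2}\Pi,\qquad f^l=H_{a^2}(z^l\circ\Pi)\quad(l\ge1).
$$
The map $f^0$ is 1-Lipschitz, takes values in the ball, and satisfies $\|f^0-\Pi\|\le a\sqrt m$. By (3), each $f^l$ is $B$-Lipschitz, has coordinates bounded by $\Omega=2B\sqrt m$, and satisfies $\|f^l-z^l\circ\Pi\|_{(m)}\le Ba\sqrt m$. Hence $d^l=f^l-z^l(f^0)$ is $2B$-Lipschitz, with
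$$
\|d^l\|_{(m)}\le2Ba\sqrt m .
$$

Consider the residual
$$
G^l=f^l-W^l(\rho^{l-1})^*(f^{l-1})-V^lf^0 .
$$
We have $G^1=0$. For $l\ge2$, let $\xi$ have the single nonzero block $\xi^{l-1}=d^{l-1}+\chi\mathbf 1$. Its $\|\cdot\|_{(m)}$ norm is at most $3Ba\sqrt m$, so $(f^0,\xi)$ is admissible. By (2),
$$
G^l=f^l-\mathbb E_\chi z^l(f^0,\xi).
$$
Applying (3), we find that $G^l$ is $3B^2$-Lipschitz and that, everywhere,
$$
\|G^l\|_{(m)}\le(2Ba+3B^2a)\sqrt m\le\tau\sqrt m. \tag{7}
$$

*Step 2: Soft-thresholding the residual.* To express (7) through polynomial relations, put
$$
\Delta_j=\operatorname{sign}(G_j)(|G_j|-\tau)_+,\qquad g_j=T_{\cos a}\Delta_j .
$$
By (7), fewer than $m$ coordinates of $G^l$ exceed $\tau$ in magnitude. Thus $\|\Delta^l\|\le\tau\sqrt m$ everywhere, and averaging gives
$$
\|g^l\|\le\tau\sqrt m. \tag{8}
$$
Moreover, $|G_j-\Delta_j|\le\tau$. By (5),
$$
\|G_j-g_j\|_{L^{8B}}\le\tau+3B^2a\sqrt{8B}\le2\tau. \tag{9}
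$$
All coordinates of $(f,g)/\Omega$ lie in $\mathcal A_{a^2}$. For $g$, this follows from $T_{\cos a}h=H_{\tan^2a}[h(\cos a\,\cdot)]$ and $\tan a\ge a$.

*Step 3: A polynomial relation.* Let $c_j=\mathbb E_\gamma f_j$. For each hidden neuron, let $q_j$ be the polynomial of Lemma 4 for its activation, centered at $c_j$. For formal variables $(v,w)$ indexed like $(f,g)$, define
$$
\Psi^l(v)=v^l-W^lq^{l-1}(v^{l-1})-V^lv^0,
$$
$$
R(v,w)=\sum_j\Big(\frac{v_j-c_j}{M}\Big)^{2B}+\sum_j\Big(\frac{\Psi_j(v)-w_j}{t}\Big)^{2B}+\sum_{l=1}^L\Big(\frac{\|w^l\|^2}{t^2m}\Big)^{B}.
$$

By (5),
$$
\frac2M\|f_j-c_j\|_{L^{8BJ_0}}\le\frac{4B\sqrt{8BJ_0}}{M}\le\frac{12}{\sqrt B}\le\frac1e .
$$
Lemma 4 therefore gives
$$
\|q_j(f_j)-\rho_j^*(f_j)\|_{L^{8B}}\le e^{-B^2/3}+3Me^{-J_0}\le2e^{-B^2/3}.
$$
Each row of $W^l$ has $\ell_1$ norm at most $e^{2B}$. Hence $\|\Psi_j(f)-G_j\|_{L^{8B}}\le\tau$, and (9) yields
$$
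\|\Psi_j(f)-g_j\|_{L^{8B}}\le3\tau .
$$
Together with (5) and (8), this shows that every summand of $R(f,g)$ has $L^4$ norm at most $(3/B)^{2B}$. There are at most $3e^B$ summands, so
$$
\|R(f,g)\|_{L^4}\le e^{-B}.
$$

*Step 4: Applying Lemma 2.* The degree of $R$ is at most $J=2B^{25}$.

To bound its coefficients, regard $q_j$ as a polynomial in $(u-c_j)/M$. It is bounded by $e^B$ on $[-1,1]$, since $|c_j|\le\Omega\le2Be^{B/2}$. Its Chebyshev expansion shows that its coefficients have absolute sum at most $e^B4^{J_0}$. Absolute coefficient sums are subadditive and submultiplicative. Those of $q_j(\Omega\,\cdot)$ and $R(\Omega\,\cdot)$ are therefore at most $e^{2BJ_0}$ and $K=e^{CB^{26}}$, respectively.

Apply Lemma 2 to $(f,g)/\Omega$ and $R(\Omega\,\cdot)$, with $s=B^{-14}$ and $\delta=e^{-B}$. The number of variables is between $m$ and $2e^B$. After rescaling, we obtain polynomial approximants $(p,p')$ of $(f,g)$ with degree at most
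$$
CB^{4\cdot39+26}=CB^{182}\le B^{190}/4 .
$$
Summing the errors over coordinates gives $\|p-f\|_{L^8}\le1$. For every $B^{190}$-dominated $\nu$,
$$
\nu\big(R(p,p')>1\big)\le72e^{-2B}.
$$

It remains to control the input. Since $\|\Pi y-y\|\le\big|\|y\|-\mathbb E_\gamma\|y\|\big|$, inequality (5) and $m\ge B^{14}$ give
$$
\|p^0-y\|_{L^4}\le1+a\sqrt m+4\le6a\sqrt m .
$$
Also, $\big\|\|y\|^2-m\big\|_{L^4}\le C\sqrt m$. By (4), outside a set of $\nu$-measure at most $1/B$,
$$
R(p,p')\le1,\qquad \|p^0-y\|\le B^{-2}\sqrt m,\qquad \|y\|\le\Big(1+\frac1{2B}\Big)\sqrt m. \tag{10}
$$

*Step 5: Reconstructing a perturbed run.* Fix $y$ satisfying (10). All summands of $R$ are nonnegative, so
$$
|p_j-c_j|\le M,\qquad |\Psi_j(p)-p'_j|\le t,\qquad \|p'^{\,l}\|\le t\sqrt m .
$$
In particular, $\|\Psi^l(p)\|_{(m)}\le2t\sqrt m$. By Lemma 4 and (6), each hidden neuron has a number $|\zeta_j|\le a$ with
$$
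|q_j(p_j)-\rho_j(p_j+\zeta_j)|\le e^{-B^2/3}.
$$

Put $\zeta^L=0$ and $\hat z^l=p^l+\zeta^l$, and define
$$
\xi^l=\hat z^l-W^l\rho^{l-1}(\hat z^{l-1})-V^lp^0 .
$$
Then
$$
\|\xi^l\|_{(m)}\le\big(a+2t+e^{2B-B^2/3}\big)\sqrt m\le B^{-2}\sqrt m .
$$
By construction, $p^L=z^L(p^0,\xi)$. Both $(p^0,\xi)$ and $(y,0)$ are admissible, so (3) gives
$$
\|p^L-z^L(y)\|_{(m)}\le\sqrt m/B .
$$

Take $P=F(0)+p^L$. Since $F(0)+f^L=H_{a^2}(F\circ\Pi)$, we have $\|P\|_{L^4}\le B\sqrt m+1\le2B\sqrt m$. ∎

### A.3 Recovery error bounds

**Proof of Lemma 3.** Put
$$
u=\min\Big\{1,\frac{\sqrt\theta}{1-\sqrt\theta}\Big\},\qquad \omega=u-(1+u)\theta .
$$
In both ranges of $\theta$, direct substitution gives $\omega=\psi(\theta)u(1+u)/2>0$.

*The good event.* Fix $x$ and a set $I\subseteq\operatorname{supp}x$ of size $\ell$, with $1\le\ell\le\eta k/2$. Let $\Lambda_I$ be the conditional density of $y$ given $A_I$, with respect to $\gamma$. Set $\Lambda_\emptyset=1$.

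The coordinates of $y$ and $\ell^{-1/2}\sum_{j\in I}a_j$ form $m$ independent standard Gaussian pairs with correlation $r=\lambda\sqrt{\ell/k}$. Let $U_i,V_i$ be their normalized sums and differences, which are independent standard Gaussians. Then
$$
\Lambda_I(y)=(1-r^2)^{-m/2}\exp\Big(\frac r2\sum_{i=1}^m(U_i^2-V_i^2)\Big).
$$
Since $r^2\le\eta/2$ and $1-\eta\le(1-\eta/2)^2$,
$$
\mathbb E\Lambda_I(y)^u=(1-r^2)^{-um/2}(1-u^2r^2)^{-m/2}
\le\exp\Big(\frac{mr^2u(1+u)}{2(1-\eta/2)}\Big)\le n^{(1-\eta/2)\omega\ell}.
$$
Using $k^{1+u}n^{-u}\le n^{-\omega}$, we obtain
$$
\pi_\ell:=\binom k\ell(k/n)^{u\ell}\,\mathbb E\Lambda_I(y)^u\le n^{-\eta\omega\ell/2}. \tag{11}
$$

Let $\mathcal G$ be the event that $\Lambda_I(y)\le(n/k)^{|I|}$ for all such $I$. Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le\sum_\ell\pi_\ell=o(1)$. This implies the first claim.

*Second moments.* Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^m$, and put $c_\alpha(A,x)=\mathbb E[\mathbf 1_{\mathcal G}h_\alpha(y)\mid A,x]$. Define
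$$
X_0=\sum_{|\alpha|\le D}(\mathbb E_xc_\alpha)^2,\qquad X_2=\sum_{|\alpha|\le D}\big\|\mathbb E_x[c_\alpha\,xx^T]\big\|_F^2 .
$$
Expand $p$ and $PP^T$ in the Hermite basis. For $\deg p\le D$ and $\deg P\le D/2$, Cauchy–Schwarz gives
$$
\int p\,d\nu_A\le\sqrt{X_0}\,\|p\|_{L^2},\qquad
\mathbb E[\mathbf 1_{\mathcal G}\langle P,x\rangle^2\mid A]\le\sqrt{X_2}\,\|P\|_{L^4}^2. \tag{12}
$$

Suppose that the supports of $x$ and $x'$ intersect in a set $I$ of size $\ell$. The coefficient $c_\alpha(A,x)$ is a symmetric function of the columns in the support of $x$. Given $A_I$, the coefficients for $x$ and $x'$ are thus independent and identically distributed. With $x$ held fixed,
$$
\mathcal K(\ell):=\sum_{|\alpha|\le D}\mathbb E_A[c_\alpha(A,x)c_\alpha(A,x')]
=\mathbb E\sum_{|\alpha|\le D}\mathbb E[\mathbf 1_{\mathcal G}h_\alpha(y)\mid A_I]^2 .
$$
For independent uniform $x,x'$,
$$
\mathbb EX_0=\mathbb E\mathcal K(\ell),\qquad \mathbb EX_2=\mathbb E[\ell^2\mathcal K(\ell)],\qquad \Pr(\ell\ge j)\le\binom kj(k/n)^j .
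$$

*Small overlaps.* Let $\ell\le\eta k/2$. Given $A_I$, the law of $y$ restricted to $\mathcal G$ has density at most $\Lambda_I\mathbf 1\{\Lambda_I\le(n/k)^\ell\}$. Bessel's inequality gives
$$
\mathcal K(\ell)\le(n/k)^{(1-u)\ell}\,\mathbb E\int\Lambda_I^{1+u}d\gamma=(n/k)^{(1-u)\ell}\,\mathbb E\Lambda_I(y)^u .
$$
Overlap zero therefore contributes at most one to $\mathbb EX_0$. Each overlap $1\le\ell\le\eta k/2$ contributes at most $\pi_\ell$.

*Large overlaps.* For fixed $x$, the marginal law of $y$ is $\gamma$. For every $\ell$, Jensen's inequality gives
$$
\mathcal K(\ell)\le\binom{m+D}{D}\le(m+1)^D\le n^D .
$$
Also, $\Pr(\ell>\eta k/2)\le(k^2/n)^{\eta k/2}\le n^{-(1-2\theta)\eta k/2}$. Large overlaps thus contribute at most $k^2n^{-(1-2\theta)\eta k/4}=o(1)$ to either expectation.

By (11), we conclude that $\mathbb EX_0\le1+o(1)$ and $\mathbb EX_2=o(1)$. The term $\alpha=0$ of $X_0$ is $\Pr(\mathcal G\mid A)^2$, whose expectation is $1-o(1)$. The remaining terms are nonnegative and have total expectation $o(1)$. Hence $X_0\le4$ and $X_2\le1$ with probability $1-o(1)$. The last two claims follow from (12). ∎

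**Proof of Theorem 2.** Let $B=\lceil k^{1/200}\rceil$. For large $n$, we have $m\ge B^{14}$ and $D\ge B^{190}$. Moreover, $m=O(kB)$ because $B\ge\log n$.

Fix $A$ satisfying the conclusions of Lemma 3. Given a network $F$ in the class, take $P$ from Theorem 1. Outside an event of conditional probability at most
$$
\Pr(\mathcal G^c\mid A)+\frac1B+\frac4{B^2},
$$
we have both $\|F(y)-P(y)\|_{(m)}\le\sqrt m/B$ and $|\langle P(y),x\rangle|\le B^2\sqrt m$. Since $x$ has $k\le m$ ones,
$$
|\langle F(y),x\rangle|\le B^2\sqrt m+\frac{\sqrt{km}}{B}=o(k).
$$
Consequently,
$$
\|F(y)-x\|^2\ge k-2\langle F(y),x\rangle\ge(1-o(1))k .
$$
None of these bounds depends on $F$. ∎

### A.4 Stable and Lipschitz decoders

For $m\le n$, Gaussian concentration and a union bound give, with probability $1-o(1)$,
$$
\|A\|\ge\sqrt n/2,\qquad \max_{|I|\le m}\|A_I\|\le C\sqrt{m\log n}. \tag{13}
$$
We also use $\|v\|_{(S)}\le\|v\|_{(S')}\le\sqrt{S'/S}\,\|v\|_{(S)}$ for $S\le S'$.

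**Proof of Proposition 1.** Let $d^l$ be the difference between the preactivations of two admissible runs, with $d^0=0$. Let $\delta$ be the maximum on the right side of (3).

(a) The difference between two activation vectors has at most $2S$ nonzero entries. Hence
$$
\|d^l\|_{(2S)}\le\beta_l\|d^{l-1}\|_{(2S)}+\big(\beta+\max\{1,\sqrt{2S/m}\}\big)\delta .
$$
Iterate this inequality and use $\|d^l\|_{(m)}\le\max\{1,\sqrt{m/(2S)}\}\,\|d^l\|_{(2S)}$.

(b) We have $\|W^l\|\le1$, and (13) gives $\|V^l\|=O(1)$. Thus $\|d^l\|=O(L\sqrt{n/m}\,\delta)$. Since $W^l=I-A^TA/\|A\|^2$, inequality (13) yields
$$
\|d^l\|_{(m)}\le\|d^{l-1}\|_{(m)}+C\sqrt{\frac{m\log n}{n}}\,\|d^{l-1}\|+O(\delta).
$$
Summing over the layers proves the claim. ∎

**Proof of Proposition 2.** Put $\mu=\lambda\sqrt{m/k}$ and fix $(1+\eta)^{-1/2}<\alpha<1$. Take
$$
z^1=A^Ty/\sqrt m,\qquad \rho(v)=\min\{1,(v-\alpha\mu)_+\},\qquad F=\rho(z^1).
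$$

Condition on $x$ and $y$. With high probability, $\|y\|^2/m=1+o(1)$. Off the support, $z^1_j\sim N(0,\|y\|^2/m)$, so $\Pr(z_j^1>\alpha\mu)=o(k/n)$. On the support, $z_j^1$ is Gaussian with mean $\mu\|y\|^2/m$ and variance at most $\|y\|^2/m$, so $\Pr(z_j^1<\alpha\mu+1)=o(1)$. Markov's inequality gives $\|F(y)-x\|^2=o(k)$ with high probability.

By (13), the size bound holds, and (3) holds with $B=C\sqrt{\log n}$. To bound the output, Gaussian concentration and a union bound give, with high probability,
$$
\Big\|\sum_{j\in I}a_j\Big\|\le m\Big(2+\sqrt{2\log(en/m)}\Big)\qquad\text{for all }|I|=m.
$$
For large $n$ we have $m\ge ek$. For every admissible $y$, the average of $z_j^1$ over such a set is then at most
$$
(1+1/B)\Big(2+\sqrt{2\log(n/k)}\Big)<\alpha\mu .
$$
Fewer than $m$ neurons are therefore active, and $\|F(y)\|\le\sqrt m$. ∎

**Proof of Proposition 3.** Let $c=e^{-1-6/c_0}$. For distinct signals $x,x'$, the ratio $\|A(x-x')\|^2/\|x-x'\|^2$ has a $\chi_m^2$ distribution. It is below $cm$ with probability at most $(ec)^{m/2}\le n^{-3k}$.

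There are at most $n^{2k}$ pairs. With probability at least $1-n^{-k}$, the map $Ax/\sqrt k\mapsto x$ is therefore well defined, with Lipschitz constant at most $\sqrt{k/(cm)}$. This is at most one for large $n$. By Kirszbraun's theorem, the map extends to $\mathbb R^m$ with the same constant. Projecting its values onto the ball of radius $\sqrt k$ completes the proof. ∎
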